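# Memory versus Search in POMDPs with State Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can buy its true state at a cost $c$ has two ways to tighten its value bounds: searching at decision time and storing what it has learned. AEMS-SR (Avalos et al., 2024) does both. We determine the worst-case limit of this combination for stored bounds that are linear programs of size $K$, fixed before the belief is drawn. This class includes $\alpha$-vectors, point sets and input-convex networks. The search may generate $N$ beliefs, follow any expansion rule, and merge any equal beliefs.

With two observations, discount $\gamma$, and a budget $KN\le|\mathcal A|^\kappa$ for a non-integer $\kappa>0$, the smallest root gap that can be guaranteed tends to $\gamma^{\lfloor\kappa\rfloor}c$ as the number of actions $|\mathcal A|$ grows through powers of two. The lower bound is unconditional. It concerns certified gaps rather than returns, and uses instances whose requests are cheap relative to the rewards.

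It follows that the corner update of AEMS-SR, given exact values, yields an upper bound whose worst-case error is asymptotically optimal among all such bounds of size $|\mathcal A|^{2-\eta}$, for fixed $\eta\in(0,1)$. We also show that the same update is unsound for lower bounds.

## 1 Introduction

In a *Partially Observable Markov Decision Process (POMDP)*, an agent acts on a belief about a state it cannot see. Sometimes the state can be bought, as when a robot powers up a precise sensor or calls an operator. Avalos et al. (2024) model this as a *POMDP with State Requests (POMDP-SR)*. Their online planner, AEMS-SR, maintains an upper and a lower bound on the value, and they prove that search eventually brings the two within any $\varepsilon>0$.

AEMS-SR exploits the beliefs that follow a request, called corner beliefs, in two ways. Within a time step it merges them, which turns the search tree into a cyclic graph. Between time steps it writes their values into the stored $\alpha$-vectors, which changes the bounds at no cost in memory.

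Each mechanism invites an extension. One could merge all equal beliefs, tune the expansion rule to requests, or learn a much richer stored bound. We ask how much these extensions can gain together.

This paper makes three contributions: 1) We prove that, in the worst case, memory $K$ and search $N$ cannot certify a gap noticeably below $\gamma^Dc$ unless their product is about $|\mathcal A|^{D+1}$. For a fixed number of observations and many actions, both the exponent and the constant $\gamma^D c$ are exact. 2) We deduce that the corner update of the upper bound, given exact values, cannot be improved in the worst case by a linear program of size $|\mathcal A|^{2-\eta}$. 3) We show that the corner update of the lower bound is unsound, and we give a valid replacement that is optimal in the same sense.

## 2 Background

**POMDP-SR** A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\Omega$, a reward $R$, and a discount $\gamma\in(0,1)$. We assume $|\mathcal A|\ge2$. After action $a$ in belief $b$, observation $o$ has probability $P(o\mid b,a)$ and leads to the belief $\tau(b,a,o)$. In a POMDP-SR the agent may, before each action, pay $c>0$ to see the current state.

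We identify a state $s$ with its corner belief and write $v(s)=V^*(s)=\max_aQ^*(s,a)$. The optimal value satisfies

$$V^*(b)=\max\Big\{\langle b,v\rangle-c,\ \max_aQ^*(b,a)\Big\},\qquad Q^*(b,a)=R(b,a)+\gamma\sum_oP(o\mid b,a)\,V^*(\tau(b,a,o)).\tag{1}$$

Both $V^*$ and $Q^*(\cdot,a)$ are convex. Hence

$$\langle b,v\rangle-c\ \le\ V^*(b)\ \le\ \langle b,v\rangle.\tag{2}$$

**AEMS-SR** The algorithm extends AEMS (Ross & Chaib-draa, 2007). It grows a graph $\mathcal G$ rooted at the current belief. Expanding a node $b$ adds an edge to $\tau(b,a,o)$ for every possible pair $(a,o)$, and a request branch to the corners in the support of $b$.

Unexpanded nodes form the fringe and take their values from stored bounds $L$ and $U$. Expanded nodes obtain values $L_{\mathcal G}$ and $U_{\mathcal G}$ from their successors by the backup in Eq. 1. The bounds are *valid* if $L\le V^*\le U$ at every belief, and then $L_{\mathcal G}\le V^*\le U_{\mathcal G}$. Search stops when time runs out or the root gap $U_{\mathcal G}-L_{\mathcal G}$ falls below $\varepsilon$. The agent then acts greedily with respect to $L_{\mathcal G}$.

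## 3 Framework

**Memory** We measure a stored bound by the linear program that evaluates it.

**Definition 1.** A real-valued function $F$ on beliefs has *size* at most $K$, where $K\ge1$, if
$$F(b)=\max_{z\in Z}\langle b,\alpha(z)\rangle,$$
where $Z$ is the intersection of $\mathbb R^K_{\ge0}$ with an affine subspace and $\alpha:\mathbb R^K\to\mathbb R^{\mathcal S}$ is affine.

The coefficients are arbitrary reals, and the effort of finding them is not counted. The definition covers the usual representations:

- A set of $K$ $\alpha$-vectors has size at most $K$, with $Z$ a simplex.
- The convex interpolation of $K$ belief-value pairs $(b_i,u_i)$ that include the corners is $\max\{\langle b,\alpha\rangle:\langle b_i,\alpha\rangle\le u_i\ \forall i\}$. It has size at most $K$, with the slacks as $z$. The sawtooth bound on the same points is never tighter.
- An input-convex network with $s$ rank-2 maxout units has size at most $2s$ (Hertrich & Loho, 2024, Theorem 3.1).

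**Search** We give the planner more freedom than AEMS-SR has. It may choose its graph with unlimited computation and may merge any nodes with equal beliefs. Corner nodes behind a request may be expanded, or may read their values from a table of bounds on $v$. Neither option is charged.

**Definition 2.** The *work* of a graph is one plus the number of action-observation edges leaving nodes that can be reached from the root without a request.

An unexpanded root has work 1, and its values are the stored bounds.

## 4 Online planning: memory versus search

We first record what corner values achieve. The argument is a standard contraction.

**Theorem 3.** *Let $v^-\le v\le v^+\le v^-+\varepsilon$ coordinatewise, and let $0\le d\le D$ be integers. There are valid bounds $L_d,U_d$ of size at most $3(|\mathcal A||\Omega|)^d$ such that, at every belief, some graph of work at most $2(|\mathcal A||\Omega|)^{D-d}$ has root gap at most $\varepsilon+\gamma^Dc$.*

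*Proof.* Put $U_0(b)=\langle b,v^+\rangle$ and $L_0(b)=\langle b,v^-\rangle-c$. Obtain $U_{t+1}$ from $U_t$ by the backup in Eq. 1 with $v^+$ in place of $v$. Obtain $L_{t+1}$ from $L_t$ in the same way with $v^-$. These bounds are valid by Eq. 2 and monotonicity.

By induction, $U_t-L_t\le\varepsilon+\gamma^tc$: the request terms differ by at most $\varepsilon$, and the action terms by at most $\gamma(\varepsilon+\gamma^{t-1}c)$.

For $d=0$ the size is 1. For $d\ge1$ we use the sequence form (Koller et al., 1994). Each request-free history $h$ of length less than $d$ has $|\mathcal A|+1$ nonnegative variables, one per action and one for requesting. They sum to 1 if $h$ is empty, and to the variable of $(h',a)$ if $h=h'ao$. The expected return, including the request and terminal values, is bilinear in $b$ and these variables. By backward induction its maximum is $U_d(b)$, or $L_d(b)$ for the lower values. The number of variables is
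$$(|\mathcal A|+1)\sum_{t<d}(|\mathcal A||\Omega|)^t\le3(|\mathcal A||\Omega|)^d.$$

Finally, expand all request-free histories of length less than $D-d$, and use the table $v^\pm$ behind requests. The root values are $U_D$ and $L_D$. The work is at most $\sum_{t\le D-d}(|\mathcal A||\Omega|)^t\le2(|\mathcal A||\Omega|)^{D-d}$. ∎

This construction uses no heuristic and stores every plan of length $d$. Our main result shows that, for few observations, selective search and compressed storage cannot do substantially better in the worst case.

**Theorem 4.** *For all $\eta,\delta\in(0,1)$ there is an $n_0$ with the following property. Let $|\mathcal A|=2^m$, let $D\ge0$ be an integer with $m(D+1)\ge n_0$, and put $W=|\mathcal A|^{D+1}$. Let $\gamma\in(0,1)$ and $c>0$.*

*There is a POMDP-SR with two observations, at most $W^\eta$ states and rewards in $[-|\mathcal S|c,0]$, together with two distributions $\mathcal D_U,\mathcal D_L$ on its beliefs, such that:*

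*(i) Fix a valid upper bound $U$ of size at most $K$ and an integer $N\ge1$ with $KN\le W^{1-\eta}$. With probability at least $1-\delta$ over $b\sim\mathcal D_U$, every graph with root $b$, work at most $N$, and non-corner fringe values at least $U$ satisfies*
$$U_{\mathcal G}(b)-V^*(b)\ge(1-\delta)\gamma^Dc.$$

*(ii) Fix a valid lower bound $L$ of size at most $W^{1-\eta}$. With probability at least $1-\delta$ over $b\sim\mathcal D_L$,*
$$V^*(b)-L(b)\ge(1-\delta)\gamma^Dc.$$

*(iii) There are an initial belief and a time $T$ such that, under every optimal policy, the belief at time $T$ has law $\frac12(\mathcal D_U+\mathcal D_L)$.*

*Proof sketch (the full proof is in Appendices A–C).* The next $D+1$ actions select $k$ objects, and the belief encodes a random colouring of all objects with $k-1$ colours. Selecting two objects of one colour is penalized unless the agent requests the state before its last action. By the pigeonhole principle, a loss of $\gamma^Dc$ is unavoidable.

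A stored bound that certifies part of this loss yields a nonnegative matrix factorization. We test the factorization against a signed measure under which colours never collide. This shows that the stored bound can account for only about the last $\log_2K$ bits of the plan. The graph must enumerate a constant fraction of the values of the earlier bits. For (ii), the same signed measure expresses a belief with almost no loss as a signed average of colouring beliefs. ∎

The order of quantifiers matters. The stored bound may come from unlimited computation and any number of earlier episodes, but it is fixed before $b$ is drawn. The graph is chosen afterwards.

Fix $\gamma$ and $c$. Let $g(|\mathcal A|,\kappa)$ be the infimum of the numbers $g$ with the following property. Every POMDP-SR with $|\mathcal A|$ actions and two observations admits $K,N$ with $KN\le|\mathcal A|^\kappa$, and valid bounds of size at most $K$, such that every belief has a graph of work at most $N$ and root gap at most $g$.

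**Corollary 5.** *For every non-integer $\kappa>0$,*
$$g(2^m,\kappa)\longrightarrow\gamma^{\lfloor\kappa\rfloor}c\qquad\text{as }m\to\infty.$$

*Proof.* Let $D=\lfloor\kappa\rfloor$. Theorem 3 with $\varepsilon=0$ gives gap at most $\gamma^Dc$ with $KN\le6(2|\mathcal A|)^D$. This is at most $|\mathcal A|^\kappa$ for large $m$. For the converse, apply Theorem 4(i) with $\eta=1-\kappa/(D+1)$ and any $\delta$, and use $L_{\mathcal G}\le V^*$. ∎

Thus each factor $|\mathcal A|$ in the budget buys one factor $\gamma$ in the gap.

Theorem 4 also applies to two actions. Taking $\eta$ small, $D$ large and $\gamma^D$ close to 1 shows that memory and work bounded by a fixed polynomial in $|\mathcal S|$ cannot guarantee a gap below $(1-\delta)c$ for all discounts. Eq. 2 already gives the gap $c$ with one vector on each side.

## 5 Bounds

Avalos et al. store one vector $\alpha_a$ per action. After each search they replace $\alpha_a(s)$ by $U_{\mathcal G}(s,a)$ at the corners of the graph, and they propose the same update for the lower bound. With exact values, both updates produce the vectors $Q^*(\cdot,a)\in\mathbb R^{\mathcal S}$. Define

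$$F_0(b)=\max_a\sum_sb(s)Q^*(s,a),\qquad F(b)=\max\{F_0(b),\ \langle b,v\rangle-c\}.$$

**Upper bounds** Convexity of $Q^*(\cdot,a)$ and Eq. 1 give $V^*\le F$. Eq. 2 gives $F\le U_1$, where $U_1$ is the bound of Theorem 3 with $v^\pm=v$. So $F$ is valid, has size at most $|\mathcal A|+1$, and errs by at most $\gamma c$.

Theorem 4(i) with $D=N=1$ shows that this error is asymptotically optimal. For fixed $\eta,\delta\in(0,1)$ and large $|\mathcal A|=2^m$, no valid upper bound of size $|\mathcal A|^{2-\eta}$ can guarantee an error below $(1-\delta)\gamma c$.

The updated upper bound always stays above $F$, because $U_{\mathcal G}(s,a)\ge Q^*(s,a)$. Theorem 4(i) with $U=F$ therefore covers AEMS-SR even when it updates its bounds during the episode.

**Lower bounds** Here the update fails, because it combines in one vector the values of different plans, one for each hidden state. To state when this matters, recall the offline bound FIB-SR. For vectors $\alpha=(\alpha_a)_a$, put

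$$F_\alpha(b)=\max\Big\{\max_a\langle b,\alpha_a\rangle,\ \sum_sb(s)\max_a\alpha_a(s)-c\Big\},$$

$$(\mathcal H\alpha)_a(s)=R(s,a)+\gamma\sum_oP(o\mid s,a)\,F_\alpha(\tau(s,a,o)).$$

The operator $\mathcal H$ is a monotone $\gamma$-contraction, and FIB-SR is $F_\alpha$ at its fixed point.

**Lemma 6.** *$F_0$ is a valid lower bound if and only if FIB-SR equals $V^*$ at every belief.*

*Proof.* Since $\langle b,v\rangle-c\le V^*(b)\le F(b)$, we have $F_0\le V^*$ exactly when $F=V^*$.

Now $F=F_{Q^*}\ge V^*$ implies $\mathcal HQ^*\ge Q^*$. The fixed point of $\mathcal H$ therefore dominates $Q^*$, and $V^*\le F\le\text{FIB-SR}$. If FIB-SR is exact, then $F=V^*$. Conversely, if $F=V^*$, then $\mathcal HQ^*=Q^*$, so $\text{FIB-SR}=F=V^*$. ∎

With exact corner values, then, the update is valid only when the offline upper bound was already exact. The failure can also change the agent's behaviour.

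**Example** There are two hidden states, an absorbing state with zero reward, and a single observation. The action *wait* costs $c/3$ and keeps the hidden state. Two further actions guess the hidden state and end the episode. A correct guess is free and a wrong one costs $4c$. Let $\gamma>2/3$ and let $b$ be uniform on the hidden states. Requesting and then guessing is optimal, so $V^*(b)=-c$.

Start from the blind-policy lower bound and FIB-SR. Expanding a corner $s$ gives $L_{\mathcal G}(s,\textit{wait})=-c/3$. Once both corners have been written back,
$$L(b)=U(b)=-c/3>V^*(b).$$

In any later episode that starts at $b$, expanding the root leaves the gap at zero, so search stops whatever the time limit. Waiting is valued at $-(1+\gamma)c/3$, which beats requesting. The belief does not change, so the agent waits forever. Its return is $-c/(3(1-\gamma))$, while it reports a zero gap at every step.

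The $\varepsilon$-optimality theorem of Avalos et al. assumes valid bounds and is unaffected. However, gaps computed with this lower-bound update do not certify accuracy. We have not rerun their experiments.

**A valid replacement** Keep a table $v^-\le v$, and raise $v^-(s)$ to $L_{\mathcal G}(s)$ whenever the latter is larger. Store the bound $L_1$ of Theorem 3, whose $|\mathcal A|+1$ vectors are

$$\alpha_c(s)=v^-(s)-c,\qquad\alpha_a(s)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,v^-(s')-\gamma c.$$

The blind-policy vectors can be kept alongside these, unchanged. The bound is always valid, and it errs by at most $\gamma c$ when $v^-=v$. By Theorem 4(ii) with $D=1$, this error is asymptotically optimal among valid lower bounds of size $|\mathcal A|^{2-\eta}$.

## 6 Related Work

**State requests in POMDPs** Paid access to the state appears in Hansen (1994) and Armstrong-Crews & Veloso (2007). In the model without free observations, Kapoor & Nair (2025) show that allowing at most $D$ consecutive blind actions loses at most $\gamma^Dc/(1-\gamma)$. Theorem 3 is an elementary relative of their bound with the corner values given. Improving an upper bound at the corners is also familiar from point-set methods (Hauskrecht, 2000; Smith & Simmons, 2004).

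**Hardness of planning** Papadimitriou & Tsitsiklis (1987) proved finite-horizon POMDPs PSPACE-hard and gave conditional evidence that precomputation does not remove the difficulty. We borrow their device of checking the agent's actions against one hidden random constraint. Lusena et al. (2001) proved hardness of approximation. Theorem 4 restricts the form of the planner, and in return needs no complexity assumption. We know of no earlier lower bound on the product of stored size and online search.

**Extended formulations** The link between linear programs and nonnegative factorizations is due to Yannakakis (1991). Lemma 10 follows the method of Chan et al. (2013): approximate high-entropy factors by functions of few coordinates, then apply a Sherali–Adams pseudo-expectation. Their Theorem 3.1 turns a lower bound for $d$ rounds into a size bound of $n^{d/2}$. Kothari et al. (2017) reach weakly exponential sizes, also with a constant-factor loss in the exponent.

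Our application needs the full exponent, and needs it below each prefix of a plan, so that the bound can be combined with a search graph chosen after the belief is known. Testing cliques against colourings goes back to Razborov (1985) and Alon & Boppana (1987). Uniform partial injections are the standard pseudo-distribution for the pigeonhole principle.

## 7 Conclusion

For two observations and many actions, the best worst-case gap in a POMDP-SR is governed by the product of memory and search, and corner values with exhaustive lookahead attain it. Other expansion rules, merging all equal beliefs, and richer linear-programming bounds do not improve the exponent. Given exact values, the upper-bound update of AEMS-SR already meets this limit. Its lower-bound update must be replaced.

These results concern certified gaps, so they leave room for a planner that acts well without proving it. They do not cover semidefinite or non-convex representations, or interpolation between beliefs generated within one search. The exact dependence on a growing number of observations remains open.

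## A The Hard POMDP-SR

**Parameters** Fix an integer $k\ge9/\eta$ such that $k-1$ is a power of two. Put

$$n=m(D+1),\qquad\ell=\lfloor(n-1)/k\rfloor,\qquad q=2^\ell,\qquad\theta=\gamma^Dc,\qquad\rho=\delta/k.$$

Choosing $n_0$ large makes $q$ as large as needed in terms of $k$ and $\delta$. We have $W=2^n\le(2q)^k$ and $\eta k\ge9$, so for $q\ge2^k$,

$$W^{1-\eta}\le q^{k-8}.\tag{3}$$

**Selections and colourings** A *position* is an element of $[k]\times[q]$, and its first coordinate is its *block*. Let $E$ be the set of unordered pairs of positions in different blocks, so $|E|=\binom k2q^2$.

A *selection* $x\in[q]^k$ picks the positions $(i,x_i)$. It *hits* $e\in E$ if it picks both ends of $e$. A *colouring* $y$ assigns each position a colour in $[k-1]$. We write $y[x]=(y(i,x_i))_{i\le k}$.

For $\chi\in[k-1]^k$, let $\mathrm{col}(\chi)$ be the number of index pairs $i<i'$ with $\chi_i=\chi_{i'}$. Always $1\le\mathrm{col}(\chi)\le k^2$.

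**Decision phase** Actions are $m$-bit strings, so $D+1$ actions form an $n$-bit word. Its first $k\ell$ bits spell a selection, with $\ell$ bits per block.

The states are $(e,\sigma,t)$ for $e\in E$, $\sigma\in\{0,1\}$ and $0\le t\le D$, together with an absorbing state $\bot$. All of them emit the observation 0. An action at step $t$ is *consistent* with $e=\{(i,u),(i',u')\}$ if the bits it contributes to blocks $i$ and $i'$ agree with $u$ and $u'$.

- For $t<D$, a consistent action leads to $(e,\sigma,t+1)$. Any other action leads to $\bot$.
- For $t=D$, every action leads to $\bot$. The reward is $-2|E|c$ if the action is consistent and its last bit equals $\sigma$.

All other rewards in the model are zero.

**Preamble** Initially $e$ is uniform and hidden. The environment emits $1+kq\log_2(k-1)$ fair bits, independent of each other, of $e$, and of the actions. One further step then moves either to $(e,\sigma,0)$ with $\sigma$ uniform, which we call *entering*, or to $\bot$. Let $T$ be the time after this step.

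- If the first bit is 0, the other bits spell a colouring $y$. The process enters exactly when the two ends of $e$ have the same colour.
- If the first bit is 1, the next $k\ell$ bits spell a selection $x$. The process enters with probability $\rho/(k-1)$ if $x$ hits $e$, and with probability $1/(k-1)$ otherwise.

A preamble state records $e$, a clock, and the first and latest bits. It also records either the colour bits of the two ends or a flag for agreement with $x$. For fixed $k$ this takes $O(q^3)$ states, and the decision phase takes $O(q^2\log q)$. Hence $|\mathcal S|\le q^4\le W^\eta$ for large $q$. Since $2|E|\le|\mathcal S|$, the rewards lie in $[-|\mathcal S|c,0]$.

**Beliefs** Write $b(e)$ for the total mass on $(e,0,0)$ and $(e,1,0)$. Without requests, the belief at time $T$ is one of

$$b_y(e)=\frac{\mathbf 1[e\text{ is monochromatic in }y]}{|E|},\qquad b^x(e)=\frac{1-(1-\rho)\,\mathbf 1[x\text{ hits }e]}{(k-1)|E|}.$$

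In both, $\sigma$ is uniform and the remaining mass is on $\bot$. Let $\mathcal D_U$ be the law of $b_y$ for uniform $y$, and $\mathcal D_L$ the law of $b^x$ for uniform $x$.

**Lemma 7.** *From $b_y$, a request-free word that spells $x$ has return $-\theta\,\mathrm{col}(y[x])$. Moreover $V^*(b_y)=-\theta$ and $V^*(b^x)\ge-\delta\theta/2$. No optimal policy requests during the preamble.*

*Proof.* From either kind of belief $b$, a request-free word that spells $x$ has return
$$-\theta|E|\sum_{e\text{ hit by }x}b(e),$$
because $\sigma$ is uniform. At $b_y$ this is $-\theta\,\mathrm{col}(y[x])$. At $b^x$ it is $-\theta\binom k2\rho/(k-1)=-\delta\theta/2$.

Observations in the decision phase carry no information. A deterministic policy from $b_y$ therefore either plays a fixed word or requests at some step $t\le D$. Since rewards are nonpositive, its return is at most $-\theta$ in both cases. Requesting at step $D$ and choosing a last bit different from $\sigma$ attains $-\theta$.

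At a time $t<T$, that same late request secures $-\gamma^{T-t}\theta>-c$, whereas requesting immediately yields at most $-c$. ∎

This proves Theorem 4(iii).

## B Notations

- The *nonnegative rank* $\mathrm{rk}_+(M)$ is the least $r$ such that $M(y,x)=\sum_{i\le r}f_i(x)g_i(y)$ with all $f_i,g_i\ge0$. It is subadditive under sums of nonnegative matrices and under partitions of the rows.
- Expectations over $x$, $y$, $w$ and $\chi$ are uniform and independent unless stated otherwise.
- $o(1)$ denotes a nonnegative quantity that tends to zero as $q\to\infty$, at a rate depending only on $k$ and $\delta$.
- A tuple of colours is *injective* if its entries are distinct. A uniform tuple of length less than $k$ is injective with probability at least $p=(k-1)!/(k-1)^{k-1}$.

## C Proofs

**Lemma 8.** *Let $F$ have size at most $K$, with $Z$ and $\alpha$ as in Definition 1.*

*(a) For every belief $b$ there is $\lambda(b)\in\mathbb R_{\ge0}^K$ such that $F(b)-\langle b,\alpha(z)\rangle=\langle\lambda(b),z\rangle$ for all $z\in Z$.*

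*(b) Let $\omega$ range over vectors satisfying $\langle b,\omega\rangle\le F(b)$ for all beliefs $b$. The matrix with entries $F(b)-\langle b,\omega\rangle$ has nonnegative rank at most $K+|\mathcal S|$.*

*Proof.* Part (a) is linear programming duality, with $\lambda(b)$ the slack vector of an optimal dual solution.

For (b), suppose $\omega$ lies outside the polyhedron $\alpha(Z)-\mathbb R_{\ge0}^{\mathcal S}$. A strictly separating functional is nonzero and nonnegative, so it can be normalized to a belief $b$. Then $F(b)<\langle b,\omega\rangle$, a contradiction. Hence $\alpha(z_\omega)\ge\omega$ for some $z_\omega\in Z$, and
$$F(b)-\langle b,\omega\rangle=\langle\lambda(b),z_\omega\rangle+\langle b,\alpha(z_\omega)-\omega\rangle.\qquad∎$$

For a proper subset $I\subsetneq[k]$, define
$$\mu_I(\chi)=\frac{\mathbf 1[\chi_I\text{ is injective}]}{\Pr(\chi_I\text{ is injective})},$$
with $\mu_\emptyset=1$.

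**Lemma 9.** *There is a function $\mu:[k-1]^k\to\mathbb R$ with $\mathbb E[\mu(\chi)\mid\chi_J]=\mu_J(\chi)$ for every $J\subsetneq[k]$. In particular, $\mathbb E\mu=1$ and $\mathbb E[\mu(\chi)\mathbf 1[\chi_i=\chi_{i'}]]=0$ for $i\ne i'$.*

*Proof.* Put $\mu=\sum_{I\subsetneq[k]}(-1)^{k-1-|I|}\mu_I$. A restriction of a uniform injection is a uniform injection, so $\mathbb E[\mu_I\mid\chi_J]=\mu_{I\cap J}$.

The sum of $(-1)^{k-1-|I|}\mu_{I\cap J}$ over all $I\subseteq[k]$ vanishes, as one sees by toggling an index outside $J$. The term for $I=[k]$ is $-\mu_J$, so the other terms sum to $\mu_J$. The last two claims are the cases $J=\emptyset$ and $J=\{i,i'\}$. ∎

Write $\Lambda=\max|\mu|$, which depends only on $k$. Although $\mu$ takes negative values, matrices of small nonnegative rank barely detect them.

**Lemma 10.** *Fix $0\le j<k$ and $w\in[q]^j$, and let $x$ range over the selections that begin with $w$. If $M(y,x)$ has entries in $[0,B]$ and $\mathrm{rk}_+(M)\le q^{k-j-1}$, then*
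$$\mathbb E_{x,y}\big[\mu(y[x])\,M(y,x)\big]\ge-o(1)\,B.$$

*Proof.* Consider one nonzero term $f(x)g(y)$ of a minimal factorization. Scale it so that $\max g=1$, which forces $f\le B$. We claim that

$$\mathbb E\big[\mu(y[x])f(x)g(y)\big]\ \ge\ -\frac{2\Lambda}{\ln q}\,\mathbb Ef\,\mathbb Eg\ -\ \Lambda B\,\frac{(k^2\ln^3q)^k}{q^{k-j}}.\tag{4}$$

If $\mathbb Eg<q^{-k}$, the left side is at least $-\Lambda Bq^{-k}$, and Eq. 4 holds.

Otherwise, let $\nu$ be the law on colourings with density $g/\mathbb Eg\le q^k$. For a set $H$ of positions, let $\Delta(H)$ be the Kullback–Leibler divergence of the marginal $\nu_H$ from the uniform law. Then $0\le\Delta(H)\le k\ln q$.

Start with $H=\emptyset$. While some set of at most $k$ positions would increase $\Delta(H)$ by more than $1/\ln^2q$, add it to $H$. This happens at most $k\ln^3q$ times, so the final set has $|H|\le k^2\ln^3q$.

Let $J$ be the set of positions picked by $x$. By the chain rule,
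$$\mathrm{KL}\big(\nu_{H\cup J}\,\big\|\,\nu_H\otimes\mathrm{unif}_{J\setminus H}\big)=\Delta(H\cup J)-\Delta(H)\le1/\ln^2q.$$
By Pinsker's inequality, these two laws are within $\ell_1$-distance $2/\ln q$.

Suppose $J\not\subseteq H$, so that $I=\{i:(i,x_i)\in H\}$ is a proper subset of $[k]$. Under the product law, Lemma 9 shows that $\mu(y[x])$ has the same mean as $\mu_I(y[x])$, which is nonnegative. Hence
$$\mathbb E_y\big[\mu(y[x])g(y)\big]\ge-\frac{2\Lambda}{\ln q}\,\mathbb Eg.$$

The selections with $J\subseteq H$ form a fraction at most $(|H|/q)^{k-j}$, and on them the integrand is at least $-\Lambda B$. This proves Eq. 4.

Now sum Eq. 4 over the at most $q^{k-j-1}$ terms. Since $\sum\mathbb Ef\,\mathbb Eg=\mathbb EM\le B$, the total is at least
$$-\Lambda B\left(\frac2{\ln q}+\frac{(k^2\ln^3q)^k}{q}\right).\qquad∎$$

**Proof of Theorem 4(i).** Put $j=\lceil\log_qN\rceil+1$, so that $Nq\le q^j\le Nq^2$. By Eq. 3, $K\le q^{k-j-6}$. In particular $j<k$.

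A prefix $w\in[q]^j$ determines the first $d^*=\lfloor j\ell/m\rfloor\le D$ actions. For $0\le d\le d^*$, let $b_y^{w,d}$ be the belief reached from $b_y$ by the first $d$ of them, without requests. These $d$ actions earn no reward. The loss that $U$ certifies along $w$ is

$$\psi_w(y)=\max\Big\{0,\ \max_{0\le d\le d^*}\big(-\gamma^d\,U(b_y^{w,d})\big)\Big\}.$$

*Step 1: a factorization.* Fix $w$. For selections $x$ that begin with $w$, put
$$M(y,x)=\theta\,\mathrm{col}(y[x])-\psi_w(y).$$

Pad $x$ with zeros to an $n$-bit word. Let $\omega_{x,d}\in\mathbb R^{\mathcal S}$ be the return vector of the request-free plan that plays actions $d,\dots,D$ of this word and then a fixed action forever. Then $\omega_{x,d}\le0$, and $\langle b,\omega_{x,d}\rangle\le V^*(b)\le U(b)$ for all $b$. By Lemma 7,
$$\theta\,\mathrm{col}(y[x])=-\gamma^d\langle b_y^{w,d},\omega_{x,d}\rangle.$$

Partition the rows $y$ according to a term that attains the maximum in $\psi_w(y)$. On the rows where term $d$ does,
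$$M(y,x)=\gamma^d\big(U(b_y^{w,d})-\langle b_y^{w,d},\omega_{x,d}\rangle\big).$$
This part has nonnegative rank at most $K+|\mathcal S|$ by Lemma 8(b). On the rows where the term 0 does, $M(y,x)=\langle b_y,-\omega_{x,0}\rangle$, which has nonnegative rank at most $|\mathcal S|$.

Since $D=O(\log q)$ and $|\mathcal S|\le q^4$, for large $q$ we obtain
$$\mathrm{rk}_+(M)\le(D+2)(K+|\mathcal S|)\le Kq^5\le q^{k-j-1}.$$
In particular $M\ge0$, so both $M$ and $\psi_w$ take values in $[0,k^2\theta]$.

*Step 2: little is certified on injective prefixes.* Lemma 9 gives $\mathbb E[\mu\cdot\mathrm{col}]=0$. Lemma 10 therefore yields

$$\mathbb E_y\big[\psi_w(y)\,\mathbb E_x\mu(y[x])\big]\le o(1)\,\theta.\tag{5}$$

Let $y[w]$ be the tuple of colours picked by $w$, and condition on it. The variables $\mu(y[x])-\mu_{[j]}(y[w])$, indexed by $x$, have mean zero and absolute value at most $2\Lambda$. Two of them are conditionally independent unless their selections agree in some block after $j$. That happens for at most a fraction $k/q$ of the pairs. Hence
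$$\mathbb E_y\big|\mathbb E_x\mu(y[x])-\mu_{[j]}(y[w])\big|\le2\Lambda\sqrt{k/q}.$$

Now use $0\le\psi_w\le k^2\theta$ and $\mu_{[j]}(y[w])\ge\mathbf 1[y[w]\text{ is injective}]$. Eq. 5 gives, uniformly in $w$,

$$\mathbb E_y\big[\psi_w(y)\,\mathbf 1[y[w]\text{ is injective}]\big]\le o(1)\,\theta.\tag{6}$$

*Step 3: a typical colouring.* With probability $1-o(1)$, the colouring $y$ has all three of the following properties.

- At least a fraction $p/2$ of the prefixes $w$ have $y[w]$ injective. Indeed, this fraction has mean at least $p$. Its variance is at most $k/q$, because prefixes that share no position have independent colours.
- At most a fraction $p/4$ of the prefixes have $y[w]$ injective and $\psi_w(y)>\delta\theta$. This follows by averaging Eq. 6 over $w$ and applying Markov's inequality.
- Block $k$ contains every colour.

Fix such a $y$. At least a fraction $p/4$ of the prefixes then satisfy $\psi_w(y)\le\delta\theta$.

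*Step 4: the graph misses one of them.* Take any graph with root $b_y$ and work at most $N$. Call $w$ *opened* if the path that follows its first $d^*$ actions from the root consists of expanded nodes, including the node at depth $d^*$.

Different action sequences of length $d^*$ lead to different beliefs. To see this, note that two such sequences differ at a bit of some block $i\le j<k$. Choose $u\in[q]$ that agrees with the first sequence in block $i$, and choose $u'$ with $y(k,u')=y(i,u)$. The pair $\{(i,u),(k,u')\}$ has positive mass after the first sequence and none after the second. So the two nodes cannot be merged.

Each expanded node at depth $d^*$ contributes $|\mathcal A|$ edges to the work. It corresponds to $2^{j\ell-md^*}\le|\mathcal A|$ prefixes. Thus at most $N$ prefixes are opened, which is a fraction at most $1/q<p/4$.

Choose an unopened $w$ with $\psi_w(y)\le\delta\theta$. The first unexpanded node on its path is a fringe node $b_y^{w,d}$ with $d\le d^*$. It is not a corner: every selection extending $w$ hits a monochromatic pair, and that pair still has mass on both values of $\sigma$. Its fringe value is therefore at least $U(b_y^{w,d})$. Backing up along the path gives
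$$U_{\mathcal G}(b_y)\ge\gamma^d\,U(b_y^{w,d})\ge-\psi_w(y)\ge-\delta\theta.$$

Since $V^*(b_y)=-\theta$, the claim follows once $q$ is large enough for the failure probability in Step 3 to be at most $\delta$. ∎

**Proof of Theorem 4(ii).** We first show that for every selection $x$,

$$b^x=\mathbb E_y\Big[\big((1-\rho)\,\mu(y[x])+\rho\big)\,b_y\Big].\tag{7}$$

Every pair $e$ is monochromatic with probability $1/(k-1)$. If $x$ hits $e$, then $\mathbb E_y[\mu(y[x])b_y(e)]=0$ by Lemma 9. Otherwise some end of $e$ is not picked by $x$. Its colour is uniform and independent of $y[x]$ and the other end, so $\mathbb E_y[\mu(y[x])b_y(e)]=1/((k-1)|E|)$. This proves Eq. 7 on the pairs. Both sides have total mass 1, so it also holds at $\bot$.

Let $L$ have size at most $K\le q^{k-8}$, as Eq. 3 guarantees, and let $z_x\in Z$ attain $L(b^x)$. Define
$$\xi_x=\begin{cases}-\alpha(z_x)&\text{if }L(b^x)\ge-\theta,\\ \theta\mathbf 1&\text{otherwise.}\end{cases}$$
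Then $\langle b^x,\xi_x\rangle=\min\{\theta,-L(b^x)\}$. Also $\xi_x\ge0$, because $\alpha(z_x)(s)\le L(s)\le V^*(s)\le0$ at every corner $s$.

Put $M(y,x)=\langle b_y,\xi_x\rangle-\theta$. Columns of the second kind vanish. On columns of the first kind,
$$M(y,x)=\big(L(b_y)-\langle b_y,\alpha(z_x)\rangle\big)+\big(V^*(b_y)-L(b_y)\big).$$
Lemma 8(a) and the validity of $L$ give $\mathrm{rk}_+(M)\le K+1\le q^{k-1}$.

We have $b_y\le\frac{k-1}{\rho}\,b^x$ coordinatewise. This is clear on the pairs, and at $\bot$ it follows from $b^x(\bot)\ge1-\frac1{k-1}\ge\frac1{k-1}$. Since $\xi_x\ge0$, the entries of $M$ are at most $k\theta/\rho$.

By Eq. 7 and Lemma 10 with $j=0$,
$$\mathbb E_x\langle b^x,\xi_x\rangle-\theta=(1-\rho)\,\mathbb E\big[\mu(y[x])M(y,x)\big]+\rho\,\mathbb EM\ \ge\ -o(1)\,\theta.$$

The nonnegative variable $\theta-\langle b^x,\xi_x\rangle$ thus has mean at most $o(1)\theta$. By Markov's inequality, for large $q$ it is at most $\delta\theta/2$ with probability at least $1-\delta$. On that event $L(b^x)\le-(1-\delta/2)\theta$. Lemma 7 gives $V^*(b^x)\ge-\delta\theta/2$, so
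$$V^*(b^x)-L(b^x)\ge(1-\delta)\theta.\qquad∎$$
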